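# Learning to Fuse From Error Rates Alone: The Minimax Regret of Conformal Distributed Remote Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conformal distributed remote inference, a server fuses the multi-label decisions of $K$ sensors under constraints on the false negative rate (FNR) and on communication. It is then told two numbers: the FNR and the false positive rate (FPR) of its own decision. This paper determines how fast the best fusion rule can be learned from this feedback. The FNR constraint must hold on every data sequence, as must the communication constraint up to a vanishing slack. The FPR regret is measured over $T$ i.i.d. frames with any number of labels, in which neither class is vanishingly rare. Up to logarithmic factors, the minimax regret is $T^{1/2}$ for selecting the best of a fixed number of sensors, $T^{3/5}$ for fusing any fixed number $K\ge2$, and $T^{2/3}$ for fusing $\log_2T$ sensors. Every protocol that only tunes thresholds and combining weights has regret $\Omega(T^{2/3})$, already with two sensors. The optimal rates are attained by a new protocol that uses its own decisions as measurements of the hidden labels.

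## I. Introduction

A network of cameras that segments a scene rarely gets to see the correct segmentation. It may, however, learn how well it did, for example from the fraction of users that its decision left unserved. Such feedback suffices to keep a risk under control. This paper asks whether it also suffices to learn how the sensors should be combined.

### A. Distributed Remote Inference

We adopt the model of Zhu et al. [1]. Each sensor thresholds a vector of $L$ scores and transmits the resulting mask, and the server takes a weighted vote of the masks. The thresholds and weights should minimize the FPR, subject to long-term limits on the FNR and on the communication load. The protocol of [1], communication-constrained distributed conformal risk control (CD-CRC), meets both limits on every data sequence.

The formulation in [1, Sec. II-B] restricts the feedback to the FNR and FPR of the server's decision. The weight update of CD-CRC, however, uses the FPR of every individual sensor, which these two numbers do not determine. Even with this extra information, the FPR bound in [1, Theorem 4] is a multiple of the FPR of the best single sensor, plus a term that does not vanish. In the experiments of [1], all the weight moves to one sensor.

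### B. Learning From Error Rates

*Can the server learn the best fusion rule from its own two error rates, and at what cost?*

The answer depends on a feature of multi-label problems: a decision is also a linear measurement of the label vector. The server can use this in two ways. It can *probe*, flagging every label but one. This reveals that label exactly and wastes the frame. It can also *dither*, placing a random pattern on the labels about which its candidate rules disagree. This costs nothing in expected error rates, but the measurement is obscured by frame-to-frame variation in difficulty. Balancing the two yields the exponent $3/5$, and we prove that no protocol does better.

### C. Related Work

*Online Conformal Risk Control:* Online conformal prediction [2] and conformal risk control (CRC) [3] guarantee a long-term risk on arbitrary sequences, and [4] aggregates several predictors by voting. On arbitrary sequences, one cannot in general also match the best feasible rule in hindsight [5], [6]. Regret bounds for convex costs against comparators that are safe in almost every round are given in [6], using subgradient or full-function feedback.

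The closest guarantees are those of Gollapudi et al. [7], who combine validity on every sequence with low regret on i.i.d. data under bandit feedback. By treating rules as separate arms, they obtain regret $\tilde O(T^{2/3})$ for one threshold and $\tilde O(T^{3/4})$ for intervals. On a grid of $K$ thresholds, this approach gives the exponent $(K+1)/(K+2)$. Their model has less structure than ours. For the multi-label problem, we lower the exponent to $1/2$ for $K=1$ and to $3/5$ for every fixed $K\ge2$, with matching converses. Skalse et al. [8] obtain regret $O(T^{2/3})$ when a label query can replace a prediction, using label-efficient forecasting [9]. Our probes simulate such queries.

*Bandits and Partial Monitoring:* The problem can be viewed as a combinatorial bandit [10], but the general bounds for that model grow polynomially with $L$. Finite partial-monitoring games have regret exponents $0$, $1/2$, $2/3$ or $1$ [11], while games with infinitely many outcomes can be constructed with any exponent in $[1/2,1]$ [12]. Neither result determines the exponents here.

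*Borrowed Techniques:* We enforce the constraints through virtual queues [13], stabilized by a safe action as in [7]. Random sums over dyadic intervals come from streaming algorithms [14]. The converses use noise shared across coordinates as in [15], the integration by parts behind the van Trees inequality [16], and high-degree Fourier components as in statistical-query lower bounds [17].

### D. Contributions and Organization

- We show that tuning thresholds and weights is suboptimal under this feedback. Every update rule incurs regret $\Omega(T^{2/3})$ for $K\ge2$.
- We introduce *probing-and-dithering CRC* (PD-CRC). It uses only the two error rates, satisfies its constraints deterministically at all times, and approaches the FPR of the best feasible rule at a rate independent of $L$.
- We prove matching converses, which hold even with unlimited communication.

The resulting rates are as follows, where $\tilde\Theta$ hides powers of $\log T$.

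| Benchmark | Number of sensors | Minimax regret |
|---|---|---|
| Best single sensor | fixed $K\ge1$ | $\tilde\Theta(T^{1/2})$ |
| Best weighted vote | fixed $K\ge2$ | $\tilde\Theta(T^{3/5})$ |
| Best weighted vote | $\log_2T\le K\le(\log T)^{O(1)}$ | $\tilde\Theta(T^{2/3})$ |

Sec. II states the problem, and Sec. III treats threshold tuning. Sec. IV describes PD-CRC, Sec. V gives its guarantees and the converses, and Sec. VI lists what remains open. All proofs are in the Appendix.

## II. System Model and Problem Definition

### A. Setting

The frame at time $t$ consists of a score vector $S_k^t\in[0,1]^L$ at each sensor $k$ and a hidden label vector $Y^t\in\{0,1\}^L$ with $0<|Y^t|<L$ ones. The server outputs $V^t\in\{0,1\}^L$, and label $l$ is *flagged* if $V^t_l=1$. The server then observes only

$$N^t=\frac{\langle \mathbf 1-V^t,Y^t\rangle}{|Y^t|},\qquad P^t=\frac{\langle V^t,\mathbf 1-Y^t\rangle}{L-|Y^t|}.\tag{1}$$

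Communication is counted in bits per label. As in [1], sending a mask $U\in\{0,1\}^L$ costs $B(U)\in[0,1]$, where $B$ is nonincreasing in every entry and $B(\mathbf 1)=0$, and the downlink is not charged. Any other uplink bit costs $1/L$. The total load at time $t$ is $B^t$.

A *rule* $r$ consists of real local thresholds $\lambda_k$, nonnegative weights $\beta_k$ summing to one, and a real global threshold $\theta$. It produces

$$U_k=\mathbb 1\{S_k^t\ge\lambda_k\},\qquad V=\mathbb 1\Big\{\sum_{k=1}^K\beta_kU_k\ge\theta\Big\},\tag{2}$$

with error rates $N^t(r),P^t(r)$ and load $B^t(r)=\sum_kB(U_k)$. It is a *selection rule* if its vote depends on at most one of the masks. In a *silent* round, nothing is sent and $V^t=\mathbf 1$, so that $N^t=B^t=0$ and $P^t=1$.

### B. Design Problem

A *protocol* is any randomized causal procedure for the sensors and the server. It need not have the form (2). We take the horizon $T\ge3$ to be known.

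*1) Reliability and communication constraints:* Given an FNR target $\alpha<1$, a capacity $C\le K$ and a slack $\xi\in[0,1]$, a protocol is *$\xi$-reliable* if

$$\frac1t\sum_{\tau=1}^tN^\tau\le\alpha,\qquad \frac1t\sum_{\tau=1}^tB^\tau\le C+\xi\qquad\text{for all }t\le T,\tag{3}$$

for every sequence of frames and every outcome of its randomness. We use $\xi=0$ or $\xi=1/\ln T$. In either case, restarting with doubled horizons satisfies the long-term constraints of [1].

*2) FPR regret:* Fix a constant $\zeta\in(0,1/2]$ with $\alpha,C\ge\zeta$. A *balanced source* generates i.i.d. frames with $\zeta L\le|Y^t|\le(1-\zeta)L$. Within a frame, the scores and labels may be arbitrarily dependent. Let $P^\star$ be the infimum of $\mathbb E[P^t(r)]$ over random rules $r$, independent of the data, that satisfy $\mathbb E[N^t(r)]\le\alpha$ and $\mathbb E[B^t(r)]\le C$. The regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^TP^t-TP^\star.\tag{4}$$

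Restricting the benchmark to selection rules gives $\mathrm{Reg}_{\rm sel}\le\mathrm{Reg}$.

*3) Minimax regret:* We wish to determine

$$\mathcal R(K,T)=\sup_{L,\,B(\cdot),\,C}\ \inf_{\text{protocol}}\ \sup_{\text{balanced source}}\mathrm{Reg},\tag{5}$$

where the infimum is over $(1/\ln T)$-reliable protocols, and its counterpart $\mathcal R_{\rm sel}(K,T)$. Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$ and $\zeta$.

## III. Protocols Based on Threshold Tuning

We first consider protocols that retain the architecture of [1].

### A. Monotone Protocols

Call a protocol *monotone* if $V_l^t\ge V_{l'}^t$ whenever $S^t_{k,l}\ge S^t_{k,l'}$ for all $k$. Any protocol whose decisions have the form (2) is monotone, however it updates the parameters. This includes every bandit algorithm whose arms are rules.

### B. Theoretical Limits

For the converses, we weaken the requirements. A protocol is *weakly reliable* if $\mathbb E\sum_tN^t\le\alpha T$ on every balanced source. Its communication is unlimited.

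**Theorem 1.** *Let $\alpha\le1/4$, $K\ge2$ and $C=K$. For some $L=O(T^{1/3})$, every weakly reliable monotone protocol with feedback (1) has $\mathrm{Reg}=\Omega(T^{2/3})$ on some balanced source.*

*Proof:* See Appendix E.

The reason is that a monotone protocol cannot examine an uncertain label without flagging all the labels that score higher. Fluctuations in those labels then obscure the measurement.

## IV. Probing-and-Dithering Conformal Risk Control

PD-CRC has two exploration rates $0<\rho\le\kappa\le1/2$, an integer depth $I\ge0$ and a learning rate $\eta$. Define

$$m=\big\lceil\tfrac12\log_2T\big\rceil,\quad \bar B=3Km,\quad \mu=\frac1{\bar B\sqrt T},\quad T_0=\Big\lceil\frac{2\bar B\sqrt T}{\zeta^2}\Big\rceil.\tag{6}$$

### A. Local Score Quantization

The first $T_0$ rounds are silent. In each of the first $2^m-1$ of them, every sensor stores the score of one uniformly random label. Afterwards, sensor $k$ replaces each score by its *rank* $z_{k,l}\in\{0,\dots,2^m-1\}$, the number of its stored scores that are strictly smaller. Write $z_l=(z_{1,l},\dots,z_{K,l})$.

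Let $\mathcal F$ be the set of rules that apply a weighted vote to masks $U_k=\mathbb 1\{z_k\ge j_k\}$, with $j_k\in\{0,\dots,2^m-1\}$. Votes that define the same Boolean function are identified. The *selection version* of PD-CRC keeps only selection rules. Halfspaces have VC dimension $K+1$, so Sauer's lemma gives at most $2^{(K+1)^2}$ votes. Hence

$$\ln|\mathcal F|\le H:=Km+(K+1)^2.$$

For $f\in\mathcal F$, let $f_l$ denote its decision on label $l$ of the current frame.

For $h\in\{1,\dots,m\}$, split the ranks into $2^h$ equal consecutive intervals, called dyadic intervals of scale $h$. A *box* of shape $\mathbf h\in\{1,\dots,m\}^K$ is a product of dyadic intervals with these scales.

The maximal dyadic intervals on which $\mathbb 1\{z\ge j\}$ is constant partition the ranks. At most two have any given scale, since at each scale at most one interval straddles $j$. Taking products gives a partition $\mathcal J(f)$ into boxes $J$ on which $f$ has a constant value $f(J)$. It contains at most $2^K$ boxes of each shape.

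### B. Multiplier Update

Starting from $\nu^{T_0+1}=\omega^{T_0+1}=0$, the server updates

$$\nu^{t+1}=[\nu^t+\mu(N^t-\alpha)]_+,\qquad \omega^{t+1}=[\omega^t+\mu(B^t-C-\xi)]_+.\tag{7}$$

A round $t>T_0$ is silent if $\max\{\nu^t,\omega^t\}>1/\zeta$, and *active* otherwise.

We now fix an active round and drop the time index. The loss of rule $f$ is $\ell(f)=P(f)+\nu N(f)+\omega B(f)$. Define

$$y_l=\frac{1-Y_l}{L-|Y|}-\nu\frac{Y_l}{|Y|},\qquad\text{so that}\qquad P+\nu N=\nu+\langle V,y\rangle.\tag{8}$$

The feedback therefore reveals $\langle V,y\rangle$.

### C. Probing and Dithering

The server maintains a distribution $p$ on $\mathcal F$. Let $g_l$ be the majority value of $f_l$ under $p$, with ties resolved as one. Let $d_l=\Pr_{f\sim p}[f_l\ne g_l]\le1/2$. The labels are partitioned into the *layers*

$$D_{i,c}=\{l:\ g_l=c,\ 2^{-i-1}<d_l\le2^{-i}\},\qquad 1\le i\le I,\quad c\in\{0,1\},$$

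and the remainder $E=\{l:d_l\le2^{-I-1}\}$. The server draws one of three modes, each of which yields an estimate $\hat\ell(f)$ for all $f$.

*1) Exploit, with probability $1-\kappa-\rho$:* The network runs a rule drawn from $p$, and $\hat\ell=0$.

*2) Probe, with probability $\rho$:* The sensors send all their ranks. The server picks a uniformly random label $l$ and flags all the others. By (8), it learns $y_l=1-P-\nu N$. It sets

$$\hat\ell(f)=\frac L\rho\,y_l\,(f_l-g_l)\,\mathbb 1\{l\in E\}.\tag{9}$$

*3) Dither, with probability $\kappa$:* The sensors send all their ranks. For a common uniform $\Xi\in(0,1]$, sensor $k$ also sends the number of thresholds $j$ with $B(\mathbb 1\{z_k\ge j\})<\Xi$. Since this cost is nondecreasing in $j$, the server can compute

$$\hat B(f)=\sum_k\mathbb 1\{B(U_k(f))\ge\Xi\}$$

for every $f$. The load is at most $K(2m+1)\le\bar B$.

The server starts from the decision of a rule drawn from $p$. If $I\ge1$, it picks one of the $2I$ layers $D=D_{i,c}$ uniformly and overwrites the decision on $D$ as follows.

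- With probability $2^{-i}$, it runs a *test*. It draws a uniform shape $\mathbf h$ and independent uniform signs $\epsilon_J$ for the boxes of that shape. For $l\in D$ with $z_l\in J$, it sets $V_l=(1+\epsilon_J)/2$.
- Otherwise, for each $l\in D$, it sets $V_l=1-c$ with probability $(d_l-2^{-i-1})/(1-2^{-i})$, and $V_l=c$ with the remaining probability.

In a test, let $a(f)=0$ if $f_l=c$ throughout $D$, and otherwise let

$$a(f)=m^K\sum_{J\in\mathcal J(f)\text{ of shape }\mathbf h}(f(J)-c)\,\epsilon_J.$$

The estimate in this mode is

$$\hat\ell(f)=\frac\omega\kappa\hat B(f)+\mathbb 1\{\text{test}\}\,\frac{4I\,2^i}{\kappa}\,a(f)\,\langle V,y\rangle.\tag{10}$$

### D. Summary of PD-CRC

**Algorithm 1: PD-CRC**

1. Remain silent for $T_0$ rounds and store the reference scores. Initialize $p$ to be uniform on $\mathcal F$.
2. In each later round:
   - If $\max\{\nu,\omega\}>1/\zeta$, remain silent.
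   - Otherwise, draw a mode, output the decision, observe (1), and update $p(f)\propto p(f)e^{-\eta\hat\ell(f)}$.
   - Update the multipliers by (7).

## V. Theoretical Analysis

### A. FNR and Communication Constraints

**Theorem 2.** *PD-CRC is $\xi$-reliable for all values of $\rho,\kappa,I$ and $\eta$.*

*Proof:* See Appendix A.

This guarantee needs neither independence nor balance, and it accounts for all the bits spent on exploration.

### B. FPR Objective

The next lemma shows that dithering leaves the expected error rates unchanged, and that it combines with probing to evaluate all rules at once. Let $\gamma=(2m)^K$. Let $W=K$ for the selection version and $W=2^I$ otherwise. Define

$$G=\frac1{\zeta^2}\Big(\frac1\rho+\frac{K+4I2^I\gamma}\kappa\Big),\qquad \Sigma=\frac1{\zeta^4}\Big(\frac{2^{-I}}\rho+\frac{2K^2+32I^2\gamma^2W}\kappa\Big).\tag{11}$$

**Lemma 1.** *In an active round, condition on the past and on a current frame with $\zeta L\le|Y|\le(1-\zeta)L$. Then:*

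1. *$\mathbb E[P+\nu N+\omega B]\le\langle p,\ell\rangle+2\rho/\zeta+2\kappa\bar B\omega$.*
2. *$\mathbb E[\hat\ell(f)]=\ell(f)-\nu-\langle g,y\rangle$ for all $f\in\mathcal F$.*
3. *$|\hat\ell(f)|\le G$ for all $f$, and $\mathbb E\sum_fp(f)\hat\ell(f)^2\le\Sigma$.*

*Proof:* See Appendix B.

**Theorem 3.** *Let $\Phi=K^3(\log_24T)^{K+4}$. With the parameters given in Appendix C, PD-CRC satisfies the following on every balanced source, for all $L$, $B(\cdot)$ and $C\in[\zeta,K]$.*

1. *For $\xi=1/\ln T$, the selection version has $\mathrm{Reg}_{\rm sel}=O(\Phi\,T^{1/2})$.*
2. *For $\xi=1/\ln T$, $\mathrm{Reg}=O(\Phi\,T^{3/5})$.*
3. *For $\xi=0$, $\mathrm{Reg}=O(K^2T^{2/3}\log T)$.*

*Proof:* See Appendix C.

The exponent $3/5$ can be read from (11). Ignoring logarithms, labels with disagreement $d$ contribute variance $1/d$ under dithering and $d/\rho$ under probing. Using the better method for each label gives variance $\rho^{-1/2}$. The regret $\rho T+\sqrt{T\rho^{-1/2}}$ is then smallest at $\rho=T^{-2/5}$.

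### C. Converse

**Theorem 4.** *Let $\alpha\le1/4$ and $C=K$. In each case below, there is an $L$ of the stated order for which every weakly reliable protocol incurs the stated regret on some balanced source.*

1. *If $K\ge1$, then $\mathrm{Reg}_{\rm sel}=\Omega(T^{1/2})$, with $L=O(1)$.*
2. *If $K\ge2$, then $\mathrm{Reg}=\Omega(T^{3/5})$, with $L=O(T^{1/5})$.*
3. *If $K\ge\log_2T\ge12$, then $\mathrm{Reg}=\Omega(T^{2/3}/\log^{7/4}T)$, with $L=O(T^{1/3})$.*

*Proof:* See Appendices D and E.

Theorems 2–4 together answer the question of Sec. I-B.

**Corollary 1.** *For $\alpha\le1/4$, the rates in the table of Sec. I-D hold. More generally, as $T\to\infty$,*

$$\mathcal R(K,T)=\begin{cases}T^{1/2+o(1)},&K=1,\\ T^{3/5+o(1)},&2\le K=o(\log T/\log\log T),\\ T^{2/3+o(1)},&\log_2T\le K\le T^{o(1)}.\end{cases}$$

## VI. Conclusions

Two error rates per frame suffice to learn the best fusion rule, at a rate that does not depend on the number of labels. Fusing two sensors is polynomially harder than choosing between them, while any further fixed number of sensors adds only logarithmic factors. Attaining the optimal fusion rate requires decisions that no weighted vote can produce.

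These results are information-theoretic. PD-CRC maintains up to $T^{K/2}2^{O(K^2)}$ weights, its constants have not been optimized, and it has not been tested on data. Three cases remain open. With no communication slack and fixed $K\ge2$, our bounds only place the exponent between $3/5$ and $2/3$. The transition between these exponents in $K$ is located only up to a factor $\log\log T$. Finally, the regret bounds do not cover sources in which the fraction of positive labels tends to zero.

## References

[1] M. Zhu, M. Zecchin, S. Park, C. Guo, C. Feng, P. Popovski, and O. Simeone, "Conformal distributed remote inference in sensor networks under reliability and communication constraints," arXiv:2409.07902, 2024.

[2] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," in *Proc. NeurIPS*, 2021.

[3] S. Feldman, L. Ringel, S. Bates, and Y. Romano, "Achieving risk control in online learning settings," arXiv:2205.09095, 2022.

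[4] M. Gasparin and A. Ramdas, "Conformal online model aggregation," arXiv:2403.15527, 2024.

[5] A. Bernstein, S. Mannor, and N. Shimkin, "Online classification with specificity constraints," in *Proc. NIPS*, 2010.

[6] C. Yeh, N. Zhang, Y. Yue, and A. Wierman, "Online conformal risk control with regret guarantees via constrained online optimization," arXiv:2612.35662, 2026.

[7] S. Gollapudi, K. Kollias, K. Munagala, and A. Sinop, "Efficient online conformal selection with limited feedback," arXiv:2605.14953, 2026.

[8] J. Skalse, E. Pona, O. Simeone, and N. Paoletti, "Online conformal prediction beyond feedback," arXiv:2608.07139, 2026.

[9] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] N. Cesa-Bianchi and G. Lugosi, "Combinatorial bandits," *J. Comput. Syst. Sci.*, vol. 78, 2012.

[11] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, vol. 39, 2014.

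[12] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," arXiv:2202.10997, 2022.

[13] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[14] A. Gilbert, Y. Kotidis, S. Muthukrishnan, and M. Strauss, "How to summarize the universe: Dynamic maintenance of quantiles," in *Proc. VLDB*, 2002.

[15] A. Cohen, T. Hazan, and T. Koren, "Tight bounds for bandit combinatorial optimization," in *Proc. COLT*, 2017.

[16] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[17] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning," in *Proc. SODA*, 2015.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

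## Appendix

### A. Proof of Theorem 2

The multipliers can increase only in active rounds, when both are at most $1/\zeta$. Each increase is at most $\mu\bar B\le1$, so neither ever exceeds $2/\zeta$. For $t>T_0$, summing (7) gives

$$\sum_{\tau=T_0+1}^t(N^\tau-\alpha)\le\frac{\nu^{t+1}}\mu\le\frac{2\bar B\sqrt T}\zeta\le\zeta T_0.$$

The same bound holds for the sum of $B^\tau-C-\xi$. The initial silent rounds contribute at most $-\zeta T_0$ to each sum, which proves (3) for $t>T_0$. For $t\le T_0$, both averages in (3) are zero. ∎

### B. Proof of Lemma 1

In an active round, $|y_l|\le1/(\zeta^2L)$. Also, $\langle V,y\rangle=P-\nu(1-N)$ has absolute value at most $1/\zeta$.

*Part 1.* Exploiting has expected loss $\langle p,\ell\rangle\ge0$. When dithering on $D=D_{i,c}$, every $l\in D$ satisfies

$$\Pr[V_l\ne c]=2^{-i}\cdot\tfrac12+(d_l-2^{-i-1})=d_l.$$

Hence $\mathbb E[V_l]=\mathbb E_{f\sim p}[f_l]$ for all labels. By (8), the expected loss in this mode is at most $\langle p,\ell\rangle+\omega\bar B$. A probe has loss at most $2/\zeta+\omega\bar B$. Averaging over the modes and using $\rho\le\kappa$ proves the claim.

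*Part 2.* The estimate (9) contributes $\sum_{l\in E}y_l(f_l-g_l)$ to $\mathbb E[\hat\ell(f)]$. The first term of (10) contributes $\omega B(f)$.

Consider a test on $D=D_{i,c}$, and suppose that $f\ne c$ somewhere on $D$. For $l\notin D$, the decision $V_l$ is independent of the signs, so $\mathbb E[a(f)V_l]=0$. For $l\in D$, let $J$ be the box of shape $\mathbf h$ containing $z_l$. Independence of the signs gives

$$\mathbb E[a(f)V_l\mid\mathbf h]=\tfrac12m^K(f_l-c)\,\mathbb 1\{J\in\mathcal J(f)\}.$$

Since $\mathcal J(f)$ is a partition, the indicator equals one for exactly one of the $m^K$ shapes. Therefore

$$\mathbb E[a(f)\langle V,y\rangle]=\tfrac12\sum_{l\in D}y_l(f_l-g_l).$$

This identity also holds when $f=c$ on $D$, as both sides then vanish.

A test on $D$ has probability $\kappa2^{-i}/(2I)$, so it contributes $\sum_{l\in D}y_l(f_l-g_l)$ to $\mathbb E[\hat\ell(f)]$. All contributions add up to $\langle f-g,y\rangle+\omega B(f)$, which is the claim by (8).

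*Part 3.* The bound $G$ follows from $|a(f)|\le\gamma$ and $\hat B(f)\le K$.

For $l\in E$, we have $\sum_fp(f)(f_l-g_l)^2=d_l\le2^{-I}$. Probes therefore contribute at most $2^{-I}/(\zeta^4\rho)$ to the second moment.

Let $q_{i,c}$ be the probability under $p$ that $f\ne c$ somewhere on $D_{i,c}$. Using $(x+x')^2\le2x^2+2x'^2$ in (10), dithering contributes at most

$$\frac{2K^2}{\zeta^2\kappa}+2\sum_{i,c}\frac{\kappa2^{-i}}{2I}\Big(\frac{4I2^i\gamma}{\zeta\kappa}\Big)^2q_{i,c}=\frac{2K^2}{\zeta^2\kappa}+\frac{16I\gamma^2}{\zeta^2\kappa}\sum_{i,c}2^iq_{i,c}.$$

It remains to show that $2^iq_{i,c}\le W$. For $W=2^I$ this is immediate.

For the selection version and a nonempty layer $D_{i,0}$, choose for each sensor $k$ a label of the layer with the largest rank $z_{k,l}$. A selection rule that flags any label of the layer flags one of these $K$ labels. Each of them is flagged with probability at most $2^{-i}$, so $q_{i,0}\le K2^{-i}$. For $D_{i,1}$, apply the same argument to the smallest ranks and to unflagged labels. ∎

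### C. Proof of Theorem 3

Set $\eta=\min\{1/G,\sqrt{H/(\Sigma T)}\}$. We first prove that

$$\mathrm{Reg}\le T_0+\Big(\bar B+\frac K\zeta\Big)\sqrt T+\frac{2\rho+[2\kappa\bar B-\xi]_+}{\zeta}\,T+HG+2\sqrt{H\Sigma T}.\tag{12}$$

The same proof bounds $\mathrm{Reg}_{\rm sel}$ for the selection version. We may assume $T_0<T$.

*Rounding the benchmark.* Let $r$ be a feasible random rule, independent of the data and of the protocol. Let $f^\star\in\mathcal F$ have the same vote, with $j_k$ equal to the number of stored scores of sensor $k$ that are strictly below $\lambda_k$.

A score at least $\lambda_k$ has rank at least $j_k$. The masks of $f^\star$ thus contain those of $r$, and

$$N^t(f^\star)\le N^t(r),\qquad B^t(f^\star)\le B^t(r).$$

For $t>T_0$, take the score of a uniformly random label at sensor $k$. Together with the stored scores, it forms $2^m$ i.i.d. samples. The two masks differ at this label only if its score is the unique maximum among the samples below $\lambda_k$. By symmetry, this has probability at most $2^{-m}\le T^{-1/2}$. A union bound over the sensors and the balance condition give

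$$\mathbb E[P^t(f^\star)]\le\mathbb E[P^t(r)]+\frac K{\zeta\sqrt T}.$$

Let $\mathcal A$ be the set of active rounds. The pair formed by $r$ and frame $t$ is independent of $(\nu^t,\omega^t)$, which determines whether $t\in\mathcal A$. Feasibility of $r$ therefore implies

$$\mathbb E\sum_{t\in\mathcal A}\big(\ell^t(f^\star)-\nu^t\alpha-\omega^tC\big)\le T\,\mathbb E[P^1(r)]+\frac{K\sqrt T}\zeta.\tag{13}$$

*Exponential weights.* Since $\eta|\hat\ell^t|\le1$, the usual potential argument with $e^{-x}\le1-x+x^2$ yields

$$\sum_{t\in\mathcal A}\big(\langle p^t,\hat\ell^t\rangle-\hat\ell^t(f^\star)\big)\le\frac H\eta+\eta\sum_{t\in\mathcal A}\sum_fp^t(f)\hat\ell^t(f)^2.$$

The rule $f^\star$ is determined by $r$ and the first $T_0$ rounds, and the shift in part 2 of Lemma 1 is the same for all rules. Taking expectations gives

$$\mathbb E\sum_{t\in\mathcal A}\big(\langle p^t,\ell^t\rangle-\ell^t(f^\star)\big)\le HG+2\sqrt{H\Sigma T}.\tag{14}$$

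*Multipliers.* Let $\Lambda^t=P^t+\nu^t(N^t-\alpha)+\omega^t(B^t-C-\xi)$. From (7),

$$(\nu^{t+1})^2\le(\nu^t)^2+2\mu\nu^t(N^t-\alpha)+\mu^2.$$

The analogous inequality for $\omega$ has last term $\mu^2\bar B^2$. Telescoping both gives

$$\sum_{t>T_0}P^t\le\sum_{t>T_0}\Lambda^t+\bar B\sqrt T.$$

In a silent round after $T_0$, we have $\Lambda^t=1-\nu^t\alpha-\omega^t(C+\xi)\le0$. In an active round, part 1 of Lemma 1 bounds the conditional mean of $\Lambda^t$ by

$$\langle p^t,\ell^t\rangle-\nu^t\alpha-\omega^tC+\frac{2\rho+[2\kappa\bar B-\xi]_+}\zeta.$$

Combining these bounds with (13) and (14), and taking the infimum over $r$, proves (12).

*Parameters.* Note that $H=O(K^2m)$, $T_0=O(Km\sqrt T)$ and $K\le\gamma$. In parts 1 and 2, take $\kappa=\xi/(2\bar B)$, so that $1/\kappa=O(Km^2)$.

1. Take $I=m$ and $\rho=\kappa T^{-1/2}$. Then $G=O(Km^3\gamma\sqrt T)$ and $\Sigma=O(K^2m^4\gamma^2)$.
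2. Take $I=\lceil\frac15\log_2T\rceil$ and $\rho=\kappa T^{-2/5}$. Then $G=O(Km^3\gamma T^{2/5})$ and $\Sigma=O(Km^4\gamma^2T^{1/5})$.

Since $2m\le\log_24T$, substitution into (12) gives both claims.

In part 3, take $I=0$ and $\kappa=\rho=T^{-1/3}/2$. Then (12) is $O(K^2mT^{2/3}+K^3mT^{1/3})$, which proves the claim for $K\le T^{1/3}$. For larger $K$, it follows from $\mathrm{Reg}\le T$. ∎

### D. A Family of Hard Sources

Apart from the notation of Sec. II, the symbols in this appendix and the next are local.

*Scores.* Given $n$, let $n_0=\lceil4/\alpha\rceil n\ge16n$ and $n'=n_0+n$. The $L=2n'$ labels form $n_0$ *noise pairs* and $n$ *signal pairs*. Each pair has a *front* label and a *back* label, exactly one of which is positive. Thus $|Y|=L/2$. Let $X_i=1$ if the back label of pair $i$ is the positive one.

The scores are the same in every frame. Front labels have score one at all sensors, and the back labels of noise pairs have score zero.

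A *design* specifies the scores of the remaining $n$ labels, numbers $b\in[0,1/2]$, $w\in(0,1/8]$ and $\sigma$, and a finite set of hypotheses $s$ with vectors $w_s\in\mathbb R^n$ and $f_s\in[0,1]^n$. Write $w_s(A)=\sum_{i\in A}w_{s,i}$, and let $\operatorname{avg}_s$ be the uniform average over hypotheses. We require:

- **(D1)** $\|w_s\|_1\le w$, $\sum_iw_{s,i}=0$ and $\sum_sw_s=0$.
- **(D2)** $\operatorname{avg}_sw_s(A)^2\le\sigma^2|A|(n-|A|)/n^2$ for every set $A$ of signal pairs.
- **(D3)** For each $s$, some random rule flags every front label, no back label of a noise pair, and the back label of signal pair $i$ with probability $f_{s,i}$. Neither $\sum_if_{s,i}$ nor $\langle f_s,w_s\rangle$ depends on $s$.

With the convention $w/0=\infty$, define

$$\Delta=2\langle f_s,w_s\rangle-b\sum_if_{s,i},\qquad \mathcal I=\sigma^2T\Big(\frac{\min\{n,w/b\}}{n^3}+\frac w{n^2}\Big).\tag{15}$$

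**Lemma 2.** *Let $\alpha\le1/4$ and $C=K$. For every design and every weakly reliable protocol, some balanced source gives*

$$\mathrm{Reg}\ge\frac T{n'}\Big(\Delta-O\big(w\sqrt{\mathcal I}\big)\Big).$$

*For monotone protocols, the term $w/n^2$ can be deleted from $\mathcal I$. If (D3) uses only selection rules, the bound holds for $\mathrm{Reg}_{\rm sel}$.*

*Proof.*

*Step 1: The sources.* Let $q=(1-b)/2$. For a signal pair, let $\chi_i=(X_i-q)/(q(1-q))$, so that $|\chi_i|\le4$.

Under the null source, indexed by $0$, the signal bits are i.i.d. Bernoulli$(q)$. Under source $s$, their law has density $1+\sum_iw_{s,i}\chi_i\in[1/2,3/2]$ with respect to the null. Hence $\mathbb E_s[X_i]=q+w_{s,i}$.

The noise bits are independent of the signal bits and have the same law under all sources. In each frame, draw $\Theta$ from a density $\psi$, and then draw the noise bits i.i.d. Bernoulli$(\Theta)$. To define $\psi$, fix a symmetric $C^1$ density supported on $[-\alpha/4,\alpha/4]$ with finite Fisher information, such as a squared cosine. Translate it to have mean

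$$\vartheta=\frac{\alpha n'-x_0}{n_0},\qquad x_0=\sum_i(1-f_{s,i})(q+w_{s,i})\in[0,n].$$

By (D1) and (D3), $x_0$ does not depend on $s$. Since $|\vartheta-\alpha|\le n/n_0\le\alpha/4$, we have $\Theta\in[\alpha/2,3/8]$ and $1-2\vartheta\ge1/4$.

Under source $s$, the rule in (D3) has expected FNR $(n_0\vartheta+x_0)/n'=\alpha$. Its load is at most $K=C$, so it is feasible.

*Step 2: Cost and gain.* For a decision $V$, let $c_i\in\{-1,0,1\}$ be its value on the front label of pair $i$ minus its value on the back label. Given $V$, both $N$ and $P$ are functions of $M=\sum_ic_iX_i$, and

$$N+P=1-\frac1{n'}\sum_ic_i(1-2X_i).\tag{16}$$

Let $u$ and $v$ count the noise pairs and the signal pairs, respectively, with $c_i\ne1$. Put

$$\mathrm{cost}(c)=\frac u4+bv,\qquad \mathrm{gain}_s(c)=2\sum_{i\text{ signal}}(1-c_i)w_{s,i}.$$

By (D1), $|\mathrm{gain}_s(c)|\le2w$ and $\sum_s\mathrm{gain}_s(c)=0$.

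Compare the mean of (16) under source $s$ with its mean at $c\equiv1$. For a decision $c$, the excess is at least $(\mathrm{cost}(c)-\mathrm{gain}_s(c))/n'$. For the rule in (D3), it equals $-\Delta/n'$.

That rule has expected FNR exactly $\alpha$, while the protocol has expected average FNR at most $\alpha$. Moreover, the scores are fixed, so $c^t$ is independent of frame $t$. Thus the regret on source $s$ satisfies

$$n'\,\mathrm{Reg}_s\ge T\Delta+\mathbb E_s\sum_{t=1}^T\big(\mathrm{cost}(c^t)-\mathrm{gain}_s(c^t)\big).\tag{17}$$

*Step 3: Information in one round.* Fix $c$. Let $A_\pm$ be the sets of signal pairs with $c_i=\pm1$, and let $n_\pm=|A_\pm|$.

By symmetry, $\mathbb E_0[\chi_i\mid M]$ is the same variable $\phi_\pm$ for all $i\in A_\pm$, and it vanishes if $c_i=0$. We set $\phi_\pm=0$ if $A_\pm$ is empty. The likelihood ratio of $M$ under $s$ against the null is $1+R$, where

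$$R=w_s(A_+)\phi_++w_s(A_-)\phi_-,\qquad |R|\le\tfrac12,\qquad \mathbb E_0[R]=0.$$

Let $\mathrm{KL}_s(c)=-\mathbb E_0\ln(1+R)$. Since $-\ln(1+R)\le-R+R^2$,

$$\mathrm{KL}_s(c)\le2\sum_\pm w_s(A_\pm)^2\,\mathbb E_0[\phi_\pm^2].\tag{18}$$

We claim that

$$n_\pm\,\mathbb E_0[\phi_\pm^2]=O\Big(\frac{n_\pm}{n^2}+\frac un\Big).\tag{19}$$

Suppose first that $u>n_0/2$. The variable $\phi_\pm$ is the conditional mean of the average of $\chi_i$ over $A_\pm$. By Jensen's inequality, the left side of (19) is at most $1/(q(1-q))\le16/3\le u/n$.

Suppose next that $u\le n_0/2$. Let $Z$ be the sum of the $a=n_0-u\ge n$ noise bits whose coefficient is $1$. Condition on the other $u$ noise bits. Let $\tilde\psi$ be the resulting posterior density of $\Theta$, and let $\pi$ be the conditional mass function of $Z$.

For $i\in A_\pm$, the variable $M$ is determined by those $u$ bits, the other signal bits, and $Z\pm X_i$. Conditioning $\chi_i$ on all of these can only increase the second moment of its conditional mean. Bayes' rule then gives

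$$\mathbb E_0[\phi_\pm^2]\le\mathbb E\sum_j\frac{(\pi(j\mp1)-\pi(j))^2}{q\,\pi(j\mp1)+(1-q)\pi(j)}\le4\,\mathbb E\sum_j\frac{(\pi(j-1)-\pi(j))^2}{\pi(j-1)+\pi(j)}.\tag{20}$$

Write $\mathrm{Bin}_{a,x}$ for the binomial mass function. It satisfies

$$\partial_x\mathrm{Bin}_{a+1,x}(j)=(a+1)\big(\mathrm{Bin}_{a,x}(j-1)-\mathrm{Bin}_{a,x}(j)\big).$$

Integration by parts therefore yields

$$\pi(j-1)-\pi(j)=-\frac1{a+1}\int\tilde\psi'(x)\,\mathrm{Bin}_{a+1,x}(j)\,dx.$$

In addition, $\int\tilde\psi(x)\,\mathrm{Bin}_{a+1,x}(j)\,dx\le\pi(j-1)+\pi(j)$. By the Cauchy–Schwarz inequality, the last sum in (20) is at most $(a+1)^{-2}\int(\tilde\psi')^2/\tilde\psi$.

The logarithmic derivative of $\tilde\psi$ at $\Theta$ equals that of $\psi$ plus $u$ terms $(X_j-\Theta)/(\Theta(1-\Theta))$. Given $\Theta$, these terms are independent and centered. Hence

$$\mathbb E\int\frac{(\tilde\psi')^2}{\tilde\psi}=\int\frac{(\psi')^2}\psi+u\,\mathbb E\frac1{\Theta(1-\Theta)}=O(1+u).$$

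Thus $\mathbb E_0[\phi_\pm^2]=O((1+u)/n^2)$, which implies (19) because $n_\pm\le n$.

Now $n-n_+=v$ and $n_-\le v$, so $n_\pm(n-n_\pm)\le nv$. Combining (D2), (18) and (19) gives

$$\operatorname{avg}_s\mathrm{KL}_s(c)=O\Big(\sigma^2\Big(\frac v{n^3}+\frac u{n^2}\Big)\Big).\tag{21}$$

For a monotone protocol, the term $u/n^2$ can be dropped. Indeed, if $c$ is constant on the signal pairs, then $R=0$ by (D1). Otherwise, since all front labels receive the same decision, one signal back label is flagged and another is not. Monotonicity then forces all front labels to be flagged and all noise back labels to be unflagged, so $u=0$.

*Step 4: Stopping.* Let $\tau\in\{0,\dots,T\}$ be the last time at which the cumulative cost is at most $2wT$. The event $\{t\le\tau\}$ is determined before the feedback of round $t$ arrives. By the definition of the cost,

$$\sum_{t\le\tau}u^t\le8wT,\qquad \sum_{t\le\tau}v^t\le\min\{n,2w/b\}\,T.$$

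Consider the stopped transcript, consisting of the protocol's randomness and $M^1,\dots,M^\tau$. By the chain rule, the divergence of its null law from its law under $s$ is $\mathbb E_0\sum_{t\le\tau}\mathrm{KL}_s(c^t)$. By (21), this averages to $O(\mathcal I)$ over $s$. By Pinsker's and Jensen's inequalities, the average total variation distance is $O(\sqrt{\mathcal I})$.

Let $\Psi_s=\sum_{t\le\tau}\mathrm{gain}_s(c^t)$. This is a function of the stopped transcript, with $|\Psi_s|\le2wT$ and $\sum_s\Psi_s=0$. Therefore

$$\operatorname{avg}_s\mathbb E_s[\Psi_s]=\operatorname{avg}_s\big(\mathbb E_s[\Psi_s]-\mathbb E_0[\Psi_s]\big)=O\big(wT\sqrt{\mathcal I}\big).$$

Finally, the sum in (17) is always at least $-\Psi_s$. If $\tau=T$, this holds because costs are nonnegative. If $\tau<T$, the total cost exceeds $2wT$, which covers all the gain after time $\tau$. Averaging (17) over $s$ completes the proof. ∎

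### E. Proofs of Theorems 1 and 4

We apply Lemma 2 to three designs. Below, $\delta\in(0,1/8]$ is a sufficiently small constant depending only on $\alpha$. Unused sensors receive zero weight and assign score zero to all back labels.

*1) One sensor (Theorem 4, part 1):* Take $n=4$ and $b=0$, with back-label scores $4/5,3/5,2/5,1/5$. Use two hypotheses:

$$w_1=-w_2=\tfrac w4(1,-1,-1,1),\qquad f_1=\big(1,\tfrac13,\tfrac13,\tfrac13\big),\qquad f_2=\big(\tfrac23,\tfrac23,\tfrac23,0\big).$$

Both $f_s$ are nonincreasing, so random thresholds realize them. Both have sum $2$ and satisfy $\langle f_s,w_s\rangle=w/6$. Thus (D1)–(D3) hold with $\sigma=2w$ and $\Delta=w/3$.

For $w=\delta/\sqrt T$, we obtain $\mathcal I=O(\delta^2)$ and $\mathrm{Reg}_{\rm sel}=\Omega(\sqrt T)$.

*2) Two sensors (Theorem 4, part 2, and Theorem 1):* For $n\ge2$, give the back label of signal pair $i$ the scores

$$\Big(\frac i{n+1},\ 1-\frac i{n+1}\Big).$$

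For $s\in\{1,\dots,n\}$, set the two local thresholds equal to the scores of back label $s$, with $\beta_1=\beta_2=1/2$ and $\theta=1$. This rule flags exactly the front labels and back label $s$. Let

$$f_{s,i}=\mathbb 1\{i=s\},\qquad w_{s,i}=\frac w2\Big(\mathbb 1\{i=s\}-\frac1n\Big),\qquad b=\frac w4.$$

Conditions (D1) and (D3) hold, and (D2) holds with equality for $\sigma=w/2$. Moreover,

$$\Delta=w\Big(1-\frac1n\Big)-\frac w4\ge\frac w4,\qquad \mathcal I=O\Big(\frac{Tw^2}{n^3}+\frac{Tw^3}{n^2}\Big).$$

For a general protocol, take $n=\lceil T^{1/5}\rceil$ and $w=\delta/n$. Then $\mathcal I=O(\delta^2)$, and $\mathrm{Reg}=\Omega(Tw/n)=\Omega(T^{3/5})$.

For a monotone protocol, the second term of $\mathcal I$ is absent. Take $n=\lceil T^{1/3}\rceil$ and $w=\delta$. Again $\mathcal I=O(\delta^2)$, and $\mathrm{Reg}=\Omega(T^{2/3})$.

*3) Many sensors (Theorem 4, part 3):* Let $m$ be the smallest odd integer with $n:=2^m\ge T^{1/3}$. Then $n<4T^{1/3}$ and $2m\le\log_2T\le K$.

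Index the signal pairs by $x\in\{\pm1\}^m$. On back label $x$, sensor $2j-1$ has score $\mathbb 1\{x_j=1\}$ and sensor $2j$ has score $\mathbb 1\{x_j=-1\}$. A hypothesis $s\in\{\pm1\}^m$ picks sensor $2j-1$ if $s_j=1$ and sensor $2j$ otherwise. The equal-weight majority vote of these $m$ sensors realizes

$$f_{s,x}=\frac{1+\mathrm{Maj}(s\odot x)}2,$$

where $\odot$ is the entrywise product and $\mathrm{Maj}(x)=\operatorname{sign}\sum_jx_j$.

Let $d$ be the odd member of $\{(m-1)/2,(m+1)/2\}$. By [18, Theorem 5.19], every degree-$d$ Fourier coefficient of $\mathrm{Maj}$ has absolute value

$$\frac{\binom{(m-1)/2}{(d-1)/2}}{\binom{m-1}{d-1}}\cdot\frac2{2^m}\binom{m-1}{(m-1)/2}.$$

By Stirling's formula, this is of order $(nm)^{-1/2}$, and $\binom md$ is of order $n/\sqrt m$. The degree-$d$ part $\mathrm{Maj}^{=d}$ therefore has $L^2$ norm of order $m^{-3/4}$ under the uniform measure. Set

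$$h=\frac{\mathrm{Maj}^{=d}}{\|\mathrm{Maj}^{=d}\|_2},\qquad w_{s,x}=\frac wn\,h(s\odot x),\qquad b=0.$$

Condition (D1) holds because $\mathbb E[h]=0$ and $\mathbb E|h|\le1$. Condition (D3) holds by symmetry, and

$$\Delta=w\,\mathbb E[\mathrm{Maj}\cdot h]=\Omega(w\,m^{-3/4}).$$

The function $s\mapsto w_s(A)$ is $w$ times the convolution of $h$ with $\mathbb 1_A$. The nonzero Fourier coefficients of $h$ have degree $d\ge1$ and square $1/\binom md$. Parseval's identity gives

$$\operatorname{avg}_sw_s(A)^2\le\frac{w^2}{\binom md}\operatorname{Var}(\mathbb 1_A).$$

This is (D2) with $\sigma^2=O(w^2\sqrt m/n)$. Consequently,

$$\mathcal I=O\big(w^2\sqrt m\,T/n^3\big)=O(w^2\sqrt m).$$

Taking $w=\delta/m$ gives $\sqrt{\mathcal I}=O(\delta m^{-3/4})$. For small $\delta$, Lemma 2 yields

$$\mathrm{Reg}=\Omega\Big(\frac{T\,m^{-7/4}}n\Big)=\Omega\Big(\frac{T^{2/3}}{\log^{7/4}T}\Big).\qquad∎$$
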